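\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\law}{\operatorname{Law}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{What Stochastic Gradient Descent Remembers\\ at a Generic Degenerate Critical Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stochastic gradient descent for a smooth potential on $\R^d$, with step size $n^{-\gamma}$, $\gamma\in(1/2,1)$. The noise is a non-degenerate linear image of i.i.d.\ vectors with all moments and finite Fisher information. We determine the whole tail $\sigma$-field of the iterates on the event of convergence to a degenerate critical point whose leading form, of degree $k+1$, is generic.

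If $\gamma\le\frac12+\frac1{2k}$, this $\sigma$-field is trivial. Otherwise it is generated by one of finitely many directions of approach, together with an absolutely continuous random vector that labels a gradient flow trajectory followed by the iterates. The dimension of this vector jumps at explicit values of $\gamma$. One of them is always $\frac{3k-1}{4k-2}$, so there is a second phase transition even in dimension one. When all possible limits are of this type or are non-degenerate minima, we deduce a formula for the limiting total variation distance between two runs.
\end{abstract}

\section{Introduction}

Let $V:\R^d\to\R$ be a $C^\infty$ potential. We study the stochastic gradient descent (SGD)
\begin{equation}\label{eq:sgd}
X_{n+1}=X_n+a_n\bigl(-\nabla V(X_n)+\sigma(X_n)\xi_{n+1}\bigr),\qquad a_n=n^{-\gamma},\quad \gamma\in(1/2,1).
\end{equation}
Throughout, $\sigma$ is a locally Lipschitz function whose values are invertible matrices. The $\xi_n$ are i.i.d.\ and centered, with moments of all orders. They have a density $q$ of finite Fisher information, i.e.\ $\sqrt q\in H^1(\R^d)$. This allows Gaussian noise, and also bounded noise with $\sqrt q$ smooth. The process may be started at any time, from any law.

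The limit of such a process has been studied at length. For analytic potentials and suitable step sizes, bounded runs converge to a critical point (\cite{Tad09}, \cite{DK21}). Strict saddle points are avoided (\cite{Pem90}, \cite{BD96}, and recently \cite{QMMZ26}). Degenerate saddle points need not be, as Pemantle \cite{Pem91} found for urns. Karatapanis \cite{Kar18} considered the one-dimensional drift $|x|^k$. He showed that the origin is avoided for $\gamma<\tilde\gamma$ and is a possible limit for $\gamma>\tilde\gamma$, where
\[
\tilde\gamma=\frac12+\frac1{2k}.
\]

Convergence to a given point is only one event in the tail $\sigma$-field $\mathcal T=\bigcap_n\sigma(X_n,X_{n+1},\dots)$. This $\sigma$-field holds everything about a run that can be read from arbitrarily late iterates. It also governs whether the initial point, or an early sample, is ever forgotten. We are led to the following questions.
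\begin{enumerate}
\item Does SGD remember anything besides its limit?
\item If so, what is the complete list of the quantities it remembers?
\item How does this list depend on $\gamma$?
\end{enumerate}

For urns, where the step size is of order $1/n$, such questions are classical. The tail $\sigma$-field of P\'olya's urn is generated by its limit \cite{BK64}. In Friedman's urn and its generalizations, a further random limit appears when an eigenvalue crosses $1/2$ (\cite{Fre65}, \cite{Jan04}). For time-homogeneous diffusions on the line, a variance condition decides whether a random time lag persists (\cite{FO78}, \cite{Ros79}). For noisy SGD on convex functions, upper bounds on the influence of one sample are known under the name of privacy amplification by iteration (\cite{FMTT18}, \cite{AT22}). We know of no earlier description of $\mathcal T$ for \eqref{eq:sgd} at a degenerate critical point, even for $d=1$. We answer the three questions at generic degenerate points of every order, in every dimension.

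The intuition refines the comparison between the mean flow and the remaining variance in \cite{Kar18}. Put
\[
t_n=\sum_{j<n}a_j\sim\frac{n^{1-\gamma}}{1-\gamma},\qquad \theta=\gamma-\frac12 .
\]
The noise that remains after step $n$ has size $n^{-\theta}$. Suppose that a perturbation of a flow trajectory decays like $t^{-\nu}$. It should remain visible exactly when $t_n^{-\nu}\gg n^{-\theta}$, that is, when $\gamma>\frac{2\nu+1}{2\nu+2}$. The distance to the critical point has $\nu=\frac1{k-1}$, which gives $\tilde\gamma$. A shift in time has $\nu=\frac k{k-1}$, and each transverse direction has its own exponent. We prove that the visible perturbations are remembered, and that nothing else is.

\subsection{Results for the tail $\sigma$-field}

Let the origin be a critical point with $D^2V(0)\ge0$, and put $\C=\{X_n\to0\}$. Choose orthonormal coordinates $x=(y,w)\in\R^{d_0}\times\R^{d-d_0}$ in which the kernel of $D^2V(0)$ is $\{w=0\}$. For small $y$, let $V_0(y)$ be the minimum of $V(y,w)$ over small $w$. If $d_0=d$, then $V_0=V$. Suppose $d_0\ge1$. We call the origin \emph{regular of order $k\ge2$} if
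\[
V_0(y)=V(0)+H(y)+O(|y|^{k+2}),
\]
where $H$ is a homogeneous polynomial of degree $k+1$ with $\nabla H(y)\neq0$ for $y\ne0$. We call it \emph{generic} if, in addition, all critical points of
\[
W(y)=H(y)-\frac{|y|^2}{2(k-1)}
\]
are non-degenerate. They are then finite in number. The conditions on $H$ hold whenever its restriction to the unit sphere is a Morse function for which $0$ is not a critical value. So they hold for an open dense set of forms, and for every $H\ne0$ when $d_0=1$. The origin may be a minimum or a saddle point.

The main forgetting result is the following.

\begin{thm}\label{thm:forget}
Suppose that $d_0=0$, or that the origin is regular of order $k$ and $\gamma\le\tilde\gamma$. Then every tail event $A\subset\C$ has probability $0$ or $\PP(\C)$.
\end{thm}

At a generic point, call the local minimizers of $W$ \emph{inlets}. There is one on each ray through a local minimizer of $H$ on the sphere at which $H>0$, and there are no others. For an inlet $z$, let $\nu_1\le\dots\le\nu_{d_0}$ be the eigenvalues of $D^2H(z)$, and define
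\[
\gamma_i(z)=\frac{2\nu_i+1}{2\nu_i+2},\qquad r=r(z,\gamma)=\#\{i:\gamma>\gamma_i(z)\}.
\]
Since $\nu_i>\frac1{k-1}$, these thresholds lie in $(\tilde\gamma,1)$. We write $Y_n=O_P(c_n)$ on an event if $Y_n/c_n$, restricted to that event, is tight. We now state the main theorem.

\begin{thm}\label{thm:main}
Suppose that the origin is generic of order $k$ and $\gamma>\tilde\gamma$. Up to a null set, $\C$ is the disjoint union, over the inlets $z$, of the events
\[
\C_z=\bigl\{t_n^{1/(k-1)}X_n\to(z,0)\bigr\}.
\]
If $q>0$ a.e., each $\C_z$ has positive probability. For each inlet there is a $\mathcal T$-measurable vector $Z\in\R^r$, defined independently of the initial law, with the following properties.
\begin{enumerate}
\item Every tail event $A\subset\C_z$ agrees a.s.\ with $\C_z\cap\{Z\in S\}$ for some Borel set $S$. In particular, $\mathcal T$ is trivial on $\C_z$ when $r=0$.
\item If $r\ge1$, the law of $Z$ on $\C_z$ is absolutely continuous on $\R^r$.
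\item There are deterministic solutions $x^\phi(t)$, $\phi\in\R^r$, of $\dot x=-\nabla V(x)$, each defined for large $t$, such that on $\C_z$
\[
X_n-x^Z(t_n)=O_P(n^{-\theta}).
\]
If $\gamma$ equals some $\gamma_i(z)$, the bound is $O_P(n^{-\theta}\sqrt{\log n})$ instead. For $\phi\ne\phi'$,
\[
|x^\phi(t)-x^{\phi'}(t)|^2\sim\sum_{i\le r}(\phi_i-\phi_i')^2\,t^{-2\nu_i}\qquad(t\to\infty).
\]
\end{enumerate}
\end{thm}

Thus SGD remembers a gradient flow trajectory, to the precision of the remaining noise, and nothing more.

Euler's identity gives $D^2H(z)z=\frac k{k-1}z$. So one threshold is always
\[
\gamma^*=\frac{3k-1}{4k-2}\in\Bigl(\frac34,\frac56\Bigr].
\]
For the drift $x^k$ with $k$ even, which is the smooth case of \cite{Kar18}, this is the only one. A run that converges to the saddle point forgets everything when $\tilde\gamma<\gamma\le\gamma^*$. When $\gamma>\gamma^*$ it remembers exactly one real number, its time lag behind the mean flow.

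For a planar example take the strictly convex potential $V=x_1^4+4x_1^2x_2^2+x_2^4$. There are four inlets, one on each half-axis, with $(\nu_1,\nu_2)=(1,3/2)$. On $\C$, the process remembers:
\begin{center}
\begin{tabular}{c|c|c|c}
$\gamma\le2/3$ & $2/3<\gamma\le3/4$ & $3/4<\gamma\le4/5$ & $\gamma>4/5$\\ \hline
nothing & a half-axis & a half-axis and one real & a half-axis and two reals
\end{tabular}
\end{center}

\subsection{Results for two runs}

Write $\|\cdot\|$ for the total variation distance.

\begin{cor}\label{cor:tv}
Suppose that, from every starting time and point, $X_n$ converges a.s.\ to a point of a fixed countable set of non-degenerate minima and generic critical points. Let $\Theta$ consist of the limit, together with $(z,Z)$ where Theorem \ref{thm:main} applies. Then any two runs $X,X'$ started at the same time satisfy
\[
\lim_n\|\law(X_n)-\law(X'_n)\|=\|\law(\Theta)-\law(\Theta')\|.
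\]
If the only limit is a generic local minimum of order $k$, and $q>0$ a.e., this quantity vanishes for all starting times and points if and only if $\gamma\le\tilde\gamma$.
\end{cor}

So the threshold for escaping a saddle point in \cite{Kar18} is also the threshold for forgetting the initial point at a minimum.

Section \ref{sec:prelim} contains two general lemmas. In Section \ref{sec:compare} we show that runs at the distance of the noise cannot be separated with certainty by a tail event. Theorem \ref{thm:forget} follows in Section \ref{sec:low}. In Section \ref{sec:high} we divide by the mean flow, as in \cite{Kar18}, build $Z$ from approximate first integrals, and prove the remaining results. The link between slow trajectories and critical points of $H$ on the sphere is familiar from deterministic problems \cite{AS88}.

\section{Preliminary results}\label{sec:prelim}

We write $\F_n$ for the natural filtration of the process and its noise, and $\PP_{n,x}$ for the law of the process started from $x$ at time $n$. The positive constants $c,C$ may change from line to line. We use L\'evy's zero-one law in the following form: if events $A_n$ increase to $A$, then $\PP(A_n|\F_n)\to1_A$ a.s.

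The first lemma is a form of Le Cam's contiguity (see \cite{vdV98}) for predictable shifts.

\begin{lemma}\label{lem:shift}
For all $L,\delta>0$ there is $\kappa>0$ with the following property. For $n\le j<m$, let $v_j$ be a Borel function of $\xi_{n+1},\dots,\xi_j$, with $\sum_j|v_j|^2\le L$ and $|v_j|\le\kappa$. Put $\xi=(\xi_{j+1})_{n\le j<m}$ and $\xi'=(\xi_{j+1}+v_j)_{n\le j<m}$. Then, for every Borel set $S$, $\PP(\xi'\in S)\ge\delta$ implies $\PP(\xi\in S)\ge\kappa$.
\end{lemma}

\begin{proof}
The map $\xi\mapsto\xi'$ is a bijection that preserves Lebesgue measure. Hence
\[
\PP(\xi\in S)\ge\EE\Bigl[1_S(\xi')\prod_j\varrho_j^2\Bigr],\qquad \varrho_j=\sqrt{q(\xi_{j+1}+v_j)/q(\xi_{j+1})}.
\]
The function $g_v=\sqrt{q(\cdot+v)}-\sqrt q$ satisfies $\|g_v\|_2\le C|v|$, and $g_v=v\cdot\nabla\sqrt q+o(|v|)$ in $L^2$. Moreover,
\begin{equation}\label{eq:hell}
\EE[(\varrho_j-1)^2|\F_j]\le\|g_{v_j}\|_2^2,\qquad \EE[1-\varrho_j|\F_j]=\tfrac12\|g_{v_j}\|_2^2 .
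\end{equation}
Let $I_v=\{q(\cdot+v)<q/4\}\subset\{q>0\}$. Then $\int_{I_v}q\le4\int_{I_v}g_v^2\to0$ as $v\to0$. It follows that $\int_{I_v}|\nabla\sqrt q|^2\to0$, and therefore that $\int_{I_v}q=o(|v|^2)$. So for small $\kappa$, all the $\varrho_j$ are at least $1/2$ with probability at least $1-\delta/4$.

For $\varrho\ge1/2$ we have $\log\varrho\ge(\varrho-1)-(\varrho-1)^2$. By \eqref{eq:hell}, the sums $\sum(\varrho_j-1)$ and $\sum(\varrho_j-1)^2$ have $L^1$ norm at most $C(\sqrt L+L)$. Thus $\prod\varrho_j^2\ge c(L,\delta)$ with probability at least $1-\delta/2$, and the lemma follows.
\end{proof}

The next lemma is a variant of the density criterion of Fournier and Printems \cite{FP10} and of Debussche and Romito \cite{DR14}.

\begin{lemma}\label{lem:density}
Let $B_n=\diag(n^{-c_1},\dots,n^{-c_r})$ with all $c_i>0$, and let $\delta>0$. Suppose that for every large $n$ a random vector $Z$ can be written as $Z=Z_n+B_n(S_n+e_n)$, where $S_n$ is independent of $Z_n$ and
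\[
\EE|e_n|\le Cn^{-2\delta},\qquad \|\law(S_n+v)-\law(S_n)\|\le C|v|\quad\text{for all }v.
\]
Then $Z$ has a density.
\end{lemma}

\begin{proof}
Let $\mathsf g$ be an independent standard Gaussian vector, and put $P_n=\law(Z+n^{-\delta}B_n\mathsf g)$. Take $m\in\{n,2n\}$. Conditioning on everything except $\mathsf g$ shows that $P_m$ is within $Cn^\delta\EE|e_n|$ of $\law(Z_n+B_nS_n+m^{-\delta}B_m\mathsf g)$. Conditioning on $(Z_n,\mathsf g)$ shows that this law is within $Cn^{-\delta}$ of $\law(Z_n+B_nS_n)$. Hence $\|P_n-P_{2n}\|\le Cn^{-\delta}$. So the absolutely continuous laws $P_{2^j}$ converge in total variation, and their limit is $\law(Z)$.
\end{proof}

\section{Comparison of two runs}\label{sec:compare}

\subsection{Introduction}

In this section the origin is regular of order $k$, or else $d_0=0$. In the latter case everything that involves $y$ is to be omitted.

We use the reduction theorem of center manifold theory \cite[Section 5.1]{SSTC98}. It applies to a $C^\infty$ vector field with linear part $0\oplus(-Q_0)$, where $Q_0$ is positive definite. For any finite $J$, it gives a local $C^J$ diffeomorphism $\Psi$, with $\Psi(0)=0$ and $D\Psi(0)=I$, that transforms the field into
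\[
F(y,w)=\bigl(G(y),\,-Q(y,w)w\bigr),\qquad G\in C^J,\quad Q\in C^1,\quad Q(0)=Q_0 .
\]
We apply it to $-\nabla V$ with a large $J\ge k+2$. We claim that
\begin{equation}\label{eq:G}
G(y)=-\nabla H(y)+O(|y|^{k+1}),\qquad DG(y)=-D^2H(y)+O(|y|^k).
\end{equation}
Indeed, in the original coordinates the center manifold is a graph $w=\varphi(y)=O(|y|^2)$. Its invariance gives $|\partial_wV|\le C|y||\partial_yV|$ on it. So $\varphi(y)$ is within $C|y||\partial_yV|$ of the minimizer of $V(y,\cdot)$, and $\partial_yV=\nabla V_0+O(|y||\partial_yV|)$ on the graph. The change of coordinates does not affect the leading term, which proves \eqref{eq:G}.

Using a cut-off, extend $\Psi$ from a smaller neighborhood to a diffeomorphism of $\R^d$ that is the identity outside a compact set. From now on we work with $U_n=\Psi(X_n)=(y_n,w_n)$. There is a small ball $\N$ about the origin such that, for $U_n\in\N$, Taylor's formula gives
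\begin{equation}\label{eq:U}
U_{n+1}=U_n+a_nF(U_n)+a_n\tilde\sigma(U_n)\xi_{n+1}+a_n^2R_n(U_n,\xi_{n+1}).
\end{equation}
Here $\tilde\sigma$ is Lipschitz on $\N$ with bounded inverse. For $U,U'\in\N$ and $|v|\le1$,
\begin{equation}\label{eq:R}
|R_n(U,\xi)|\le C(1+|\xi|)^2,\qquad |R_n(U',\xi+v)-R_n(U,\xi)|\le C(1+|\xi|)^3\bigl(|U'-U|+|v|\bigr).
\end{equation}
We may assume that $\langle Q(U)w,w\rangle\ge2\lambda|w|^2$ for $U\in\N$ and all $w$, where $\lambda>0$. Writing $\Delta=U'-U=(\Delta^y,\Delta^w)$, we get
\begin{equation}\label{eq:Q}
\langle\Delta^w,Q(U')w'-Q(U)w\rangle\ge\lambda|\Delta^w|^2-C|w|^2|\Delta|^2 .
\end{equation}

Fix $\omega$ with $\max(1/4,\theta)<\omega<\gamma/2$. We will look at windows of $N$ steps, where
\[
N=N_n=\bigl\lfloor\tfrac12n^{\min(1,\gamma/\tilde\gamma)}\bigr\rfloor,\qquad \ell_n=a_n\sqrt N,\qquad b_n=(Na_n)^{-1/(k-1)}.
\]
If $d_0=0$, take $N=\lfloor n/2\rfloor$. The number $\ell_n$ is the size of the noise in a window, and $b_n$ is the size of the mean flow at its end. If $\gamma\le\tilde\gamma$, then $\ell_n\asymp b_n\asymp a_n^{1/(k+1)}$. If $\gamma>\tilde\gamma$, then $\ell_n\asymp n^{-\theta}$, and $\ell_n/b_n$ decays like a power of $n$. In all cases $\ell_n\to0$ and $n^{-\omega}=o(\ell_n)$. Define the event
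\[
\B_n^K=\{|y_j|\le Kb_n\text{ and }|w_j|\le j^{-\omega}\text{ for }n\le j\le n+N\}.
\]
The two results of this section are the following.

\begin{prop}\label{prop:size}
We have $\lim_{K\to\infty}\limsup_n\PP(\C\setminus\B_n^K)=0$. If $\gamma>\tilde\gamma$, there is $K$ such that a.s.\ on $\C$ the event $\B_n^K$ holds for all large $n$.
\end{prop}

\begin{prop}\label{prop:compare}
For each $K$ there is $\kappa>0$ such that, for all large $n$, all tail events $A$ and all points $U,U'$,
\[
\PP_{n,U}(A\cap\B_n^K)\ge\tfrac12\quad\text{and}\quad|U'-U|\le K\ell_n\qquad\Longrightarrow\qquad\PP_{n,U'}(A)\ge\kappa .
\]
\end{prop}

\subsection{The size of the iterates}

Let $\tau_m$ be the first time $j\ge m$ with $U_j\notin\N$.

\begin{lemma}\label{lem:w}
A.s.\ on $\C$, $|w_n|\le n^{-\omega}$ for all large $n$. If the process starts in $\N$ at time $m$ with $|w_m|^2\le a_m$, this bound holds for all $m\le n\le\tau_m$ with probability tending to $1$ as $m\to\infty$, uniformly in the starting point.
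\end{lemma}

\begin{proof}
Let $p\ge1$ be an integer. For $n$ large and $U_n\in\N$, equation \eqref{eq:U} and Young's inequality give
\begin{align*}
\EE[|w_{n+1}|^{2p}|\F_n]&\le(1-2\lambda a_n)|w_n|^{2p}+C_pa_n^2|w_n|^{2p-2}+C_pa_n^{2p}\\
&\le(1-\lambda a_n)|w_n|^{2p}+C_pa_n^{p+1}.
\end{align*}
Since $1-a_{n+1}/a_n=o(a_n)$, induction yields $\EE[|w_n|^{2p};\tau_m\ge n]\le Ca_n^p$ for $n>m$. In the setting of the second assertion, $C$ does not depend on $m$ once $m$ is large. For large $p$ the series $\sum n^{(2\omega-\gamma)p}$ converges. Both assertions follow from Markov's inequality, since $\C\subset\bigcup_m\{\tau_m=\infty\}$.
\end{proof}

\begin{lemma}\label{lem:ode}
Suppose that $Y'(t)=G(Y(t)+g(t))$ on $[-T,T]$, with $|g|\le\beta$. If $\beta$ and $\sup|Y|$ are smaller than a suitable constant, then $|Y(0)|\le C(\beta+T^{-1/(k-1)})$.
\end{lemma}

\begin{proof}
Put $f=H(Y)$ and $\varrho=\beta+T^{-1/(k-1)}$. By \eqref{eq:G} and regularity, whenever $|Y|\ge C_1\beta$ we have $f'\le-c|Y|^{2k}$ and $|Y'|\le C|Y|^k$. In particular $f'\le-c|f|^{2k/(k+1)}$ whenever $|f|\ge C\beta^{k+1}$.

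The exponent $2k/(k+1)$ exceeds $1$. So if $C_2$ is large, a value $f\le-C_2\varrho^{k+1}$ forces blow-up forwards within time $T/2$, and a value $f\ge C_2\varrho^{k+1}$ does the same backwards. Therefore $|f|\le C_2\varrho^{k+1}$ on $[-T/2,T/2]$.

Suppose that $M=|Y(0)|$ exceeds a large multiple of $\varrho$. Then $|Y|\ge M/2$ for a time $cM^{1-k}\le T/2$, during which $f$ drops by at least $cM^{k+1}$. Hence $M\le C\varrho$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:size}]
Let $\chi_{j+1}$ be the $y$-component of the last two terms of \eqref{eq:U} at step $j$ if $U_j\in\N$, and $0$ otherwise. Put $E_n=\sum_{j\ge n}\chi_{j+1}$. By Burkholder's inequality, for every $p\ge2$,
\begin{equation}\label{eq:E}
\Bigl\|\sup_{j\ge n}|E_j|\Bigr\|_{L^p}\le C_pn^{-\theta},\qquad \Bigl\|\max_{n-N\le j\le n+2N}|E_j-E_n|\Bigr\|_{L^p}\le C_p\ell_n .
\end{equation}
Let $Y$ be the piecewise linear function with $Y(t_j)=y_j+E_j$. If $U_j\in\N$, then on $(t_j,t_{j+1})$
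\begin{equation}\label{eq:Y}
Y'(t)=G(y_j),\qquad |Y(t)-E_j-y_j|\le Ca_j .
\end{equation}
Let $\beta_n$ be the maximum in \eqref{eq:E} plus $Ca_n$. On $\C$, for large $n$, apply Lemma \ref{lem:ode} to $Y-E_n$ around each $t_j$ with $n\le j\le n+N$, taking $T=cNa_n$. We get $|y_j|\le C(b_n+\beta_n)$.

We have $\|\beta_n\|_{L^p}\le C_p\ell_n\le C_pb_n$. Together with Lemma \ref{lem:w}, this proves the first assertion. If $\gamma>\tilde\gamma$, Borel--Cantelli gives $\beta_n\le b_n$ for all large $n$, which proves the second.
\end{proof}

\subsection{Steering one run towards the other}

We use coupling by a change of measure, an idea found in \cite{ATW06} and, for noisy SGD, in \cite{FMTT18}. Start two runs from $U$ and $U'$ at time $n$. Drive the first by $\xi_{j+1}$ and the second by $\xi_{j+1}+v_j$, and put $\Delta_j=U'_j-U_j$. For a tail event $A$, write $u_n(U)=\PP_{n,U}(A)$.

\begin{proof}[Proof of Proposition \ref{prop:compare}]
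Put $m=n+N$, $\Gamma_j=1/(m+1-j)$ and $D_j=(N+1)\Gamma_j\Delta_j$. Let $\tau$ be the first time at which $U_j$ violates the bounds in $\B_n^K$, or $|D_j|>4K\ell_n$. For $j<\tau\wedge m$, define $v_j$ by
\[
a_j\tilde\sigma(U'_j)v_j=-\Gamma_j\Delta_j-a_j\bigl(G(y'_j)-G(y_j),\,0\bigr).
\]
Afterwards put $v_j=0$. Before $\tau$ we have $|G(y_j')-G(y_j)|\le C_Kb_n^{k-1}\ell_n$ and $\Gamma_j|\Delta_j|\le4K\ell_n/N$. Hence $|v_j|\le C_K/\sqrt N$, so Lemma \ref{lem:shift} applies for large $n$.

By \eqref{eq:U}--\eqref{eq:Q}, for $j<\tau\wedge m$,
\[
\EE[|\Delta_{j+1}|^2|\F_j]\le\bigl((1-\Gamma_j)^2+C(a_jj^{-2\omega}+a_j^2+a_j\Gamma_j)\bigr)|\Delta_j|^2 .
\]
The sum over the window of the terms multiplied by $C$ tends to $0$, because $\gamma+2\omega>1$ and $\gamma>1/2$. Also $1-\Gamma_j=\Gamma_j/\Gamma_{j+1}\ge1/2$. So $|D_{j\wedge\tau}|^2$ is a supermartingale up to a deterministic factor $1+o(1)$. It starts below $K^2\ell_n^2$, so it exceeds $16K^2\ell_n^2$ with probability at most $1/8$.

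Let $S=\{\tau>m\}\in\F_m$. Then $\EE[u_m(U_m)1_S]\ge3/8$. On $S$ we have $|\Delta_m|\le4K\ell_n/N=o(a_m)$. After a common affine change of variables, the next steps of \eqref{eq:sgd} from $X_m$ and $X_m'$ then have the laws of $\xi_1$ and of its image under an affine map that tends uniformly to the identity. As $\xi_1$ has a density, these laws are at distance $o(1)$. Hence $|u_m(U_m)-u_m(U_m')|=o(1)$ uniformly on $S$.

It follows that $\EE\,u_m(U'_m)\ge1/4$, and so $\PP(u_m(U_m')\ge1/8)\ge1/8$. By Lemma \ref{lem:shift}, the same event has probability bounded below for the unshifted run from $U'$. The Markov property finishes the proof.
\end{proof}

\section{Analysis of $X_n$ when $\frac12+\frac1{2k}\ge\gamma$}\label{sec:low}

In this regime, and also when $d_0=0$, the event $\B_n^K$ implies $|U_n|\le C_K\ell_n$. So Proposition \ref{prop:compare} applies to any two typical convergent runs.

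\begin{proof}[Proof of Theorem \ref{thm:forget}]
Suppose that $A\subset\C$ is a tail event and that $p=\min(\PP(A),\PP(\C\setminus A))>0$. By Proposition \ref{prop:size}, choose $K$ with $\PP(\C\setminus\B_n^K)\le p/8$ for large $n$.

Put $f_n(U)=\PP_{n,U}(A\cap\B_n^K)$. By Markov's inequality, $u_n(U_n)-f_n(U_n)>1/4$ with probability at most $p/2$. Also $u_n(U_n)\to1_A$ a.s. So for large $n$ there is a point $U$ with $f_n(U)\ge1/2$, and necessarily $|U|\le C_K\ell_n$.

On the other hand, $(\C\setminus A)\cap\B_n^K$ has probability at least $7p/8$. So there are points $U'$ with $|U'|\le C_K\ell_n$ at which $u_n(U')\to0$ as $n\to\infty$. This contradicts Proposition \ref{prop:compare}.
\end{proof}

\section{Analysis of $X_n$ when $\frac12+\frac1{2k}<\gamma$}\label{sec:high}

\subsection{Introduction}

The main result of this section is Theorem \ref{thm:main}, which we prove at the end. We assume its hypotheses. Put $h(t)=t^{-1/(k-1)}$ and $h_n=h(t_n)\asymp b_n$. The letter $\delta$ denotes a positive exponent that depends only on $H$ and $\gamma$, and may decrease from line to line.

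For a critical point $z$ of $W$ and $\epsilon>0$, define the tubes
\[
\U(t)=\{y:|y/h(t)-z|\le t^{-\epsilon}\},\qquad \U_n=\U(t_n)\times\{|w|\le n^{-\omega}\},
\]
and the increasing events $\G_n(z)=\{U_j\in\U_j\text{ for all }j\ge n\}$.

\begin{lemma}\label{lem:direction}
If $\epsilon$ is small in terms of $H$ and $\gamma$, then $\C=\bigcup_z\bigcup_n\G_n(z)$ a.s., where $z$ runs over the critical points of $W$. If $q>0$ a.e.\ and $z$ is an inlet, then $\PP(\bigcup_n\G_n(z))>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:E} with $p$ large, the bound $|E_j|\le j^{-\delta}h_j$ holds for all $j\ge m$ with probability tending to $1$ as $m\to\infty$, uniformly in the starting point. Put $\zeta(s)=Y(e^s)/h(e^s)$. As long as this bound holds, $U_j\in\N$, and $\zeta$ is bounded, \eqref{eq:G} and \eqref{eq:Y} give
\begin{equation}\label{eq:zeta}
\zeta'=-\nabla W(\zeta)+O(e^{-\delta s}),\qquad (W(\zeta))'\le-\tfrac12|\nabla W(\zeta)|^2+Ce^{-2\delta s}.
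\end{equation}
By Proposition \ref{prop:size}, these conditions hold eventually, a.s.\ on $\C$. Then $I(s)=\int_s^\infty|\nabla W(\zeta)|^2$ is finite. As $\nabla W(\zeta(s))$ is Lipschitz in $s$, we have $|\nabla W(\zeta(s))|^3\le CI(s)\to0$. So $\zeta$ converges to one of the finitely many critical points $z$.

Near $z$, non-degeneracy gives $W-W(z)\le C_W|\nabla W|^2$, with $C_W$ depending only on $W$. Integrating \eqref{eq:zeta}, we find $\frac12I\le-C_WI'+Ce^{-2\delta s}$. So $I$ decays exponentially, at a rate that depends only on $H$ and $\gamma$. The same is then true of $|\zeta-z|\le C|\nabla W(\zeta)|$. This proves the first assertion.

Now let $z$ be an inlet. Start at a large time $m$, with $y_m/h_m$ close to $z$ and $|w_m|^2\le a_m$. With probability at least $1/2$, the bound on $E_j$ holds for all $j\ge m$, and that of Lemma \ref{lem:w} holds up to and including $\tau_m$. As $z$ is a strict local minimizer of $W$, \eqref{eq:zeta} then keeps $\zeta$ close to $z$ up to the same time. So $\tau_m=\infty$ and $\zeta\to z$. If $q>0$ a.e., such starting points are reached with positive probability.
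\end{proof}

Fix $\epsilon$ as in the lemma, so small that also
\begin{equation}\label{eq:eps}
n^{-\theta}\le Ch_nt_n^{-2\epsilon},\qquad 2\epsilon<\frac1{k-1},\qquad 2\epsilon<\nu_1-\frac1{k-1}\ \text{ at every inlet}.
\end{equation}
When working at a critical point $z$ of $W$, we rotate the $y$-coordinates so that $D^2H(z)=\diag(\nu_i)$ with $\nu_i$ non-decreasing. Put $\alpha_i=(1-\gamma)\nu_i$. At an inlet, $\gamma-\gamma_i(z)$ has the same sign as $\theta-\alpha_i$.

\subsection{Two runs in a tube}

Consider two runs as in Section \ref{sec:compare}, now with
\begin{equation}\label{eq:control}
a_j\tilde\sigma(U'_j)v_j=-\frac1j\,(\Gamma\Delta^y_j,\,0),\qquad \Gamma=\diag(\Gamma_i),\quad 0\le\Gamma_i\le1 .
\end{equation}
Suppose that $j$ is large, $U_j\in\U_j$, and $|\Delta_j|\le3h_jt_j^{-\epsilon}$. By \eqref{eq:G}, on the segment from $y_j$ to $y'_j$ we have $a_jDG=-j^{-1}\diag(\alpha_i)+O(j^{-1-\delta})$. So by \eqref{eq:U} and \eqref{eq:R}, the coordinates $\Delta_j^i$ of $\Delta_j^y$ satisfy
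\begin{equation}\label{eq:lin}
\Delta^i_{j+1}=\Bigl(1-\frac{\alpha_i+\Gamma_i}j\Bigr)\Delta^i_j+\mathsf m^i_{j+1}+\mathsf r^i_{j+1}.
\end{equation}
Here $\mathsf m^i_{j+1}$ is a martingale difference. Given $\F_j$, the $L^2$ norms of $\mathsf m^i_{j+1}$ and $\mathsf r^i_{j+1}$ are at most $Ca_j|\Delta_j|$ and $Cj^{-1-\delta}|\Delta_j|$, respectively. Using also \eqref{eq:Q}, we obtain
\begin{equation}\label{eq:second}
\begin{aligned}
\EE[|\Delta^i_{j+1}|^2|\F_j]&\le\Bigl(1-\frac{2(\alpha_i+\Gamma_i)}j\Bigr)|\Delta^i_j|^2+Cj^{-1-\delta}|\Delta_j|^2,\\
\EE[|\Delta^w_{j+1}|^2|\F_j]&\le(1-\lambda a_j)|\Delta^w_j|^2+Cj^{-1-\delta}|\Delta_j|^2 .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:avoid}
If a critical point $z$ of $W$ is not an inlet, then $\PP(\G_n(z))=0$ for all $n$.
\end{lemma}

\begin{proof}
By non-degeneracy $\nu_1<\frac1{k-1}$; this includes the case $z=0$. Take $\Gamma=0$, so that both runs use the same noise. Start them at a large time $n$ from $U$ and $U+s\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector and $s\ne0$. Let $\tau$ be the first time at which one of them is outside $\U_j$. By \eqref{eq:eps}, the estimates above apply before $\tau$.

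Put $\pi_j=\prod_{l=n}^{j-1}(1-\alpha_1/l)\asymp(n/j)^{\alpha_1}$. Summing the inequalities \eqref{eq:second} and iterating, we get $\EE[|\Delta_j|^2;\tau\ge j]\le Cs^2\pi_j^2$. Therefore the series
\[
\sum_{j\ge n}1_{\tau>j}\,\frac{\mathsf m^1_{j+1}+\mathsf r^1_{j+1}}{\pi_{j+1}}
\]
converges a.s., and its $L^2$ norm is at most $C|s|n^{-\delta}$. On $\{\tau=\infty\}$ its partial sums are $\Delta^1_j/\pi_j-s$, by \eqref{eq:lin}. They tend to $-s$, because $|\Delta_j^1|\le Ch_j=o(\pi_j)$. Hence $\PP(\tau=\infty)\le Cn^{-\delta}$, uniformly in $U$ and $s$.

Let $S$ be the random set of starting points at time $n$ whose runs stay in the tubes forever. Translations are continuous in $L^1$, so for every bounded Borel set $B$,
\[
\int_B\PP(U\in S)\,dU=\lim_{s\to0}\int_B\PP(U\in S,\ U+s\mathbf e_1\in S)\,dU\le Cn^{-\delta}|B|.
\]
So $\PP_{n,U}(\G_n(z))\le Cn^{-\delta}$ for a.e.\ $U$. Since $U_n$ has a density, $\PP(\G_n(z))\le Cn^{-\delta}$. These events increase with $n$, so they are null.
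\end{proof}

From now on $z$ is an inlet and $\G_n=\G_n(z)$. Since $D\Psi(0)=I$ and $n^{-\omega}=o(h_n)$, Lemma \ref{lem:direction} gives $\C_z=\bigcup_n\G_n$ a.s.

To cover the case where $\gamma$ equals a threshold, we must compare runs that are slightly farther apart than the noise level. Put $\Gamma_i=1/\log n$ if $\alpha_i=\theta$, and $\Gamma_i=1$ otherwise. Define
\[
|\Delta|_n^2=\sum_i\Gamma_i|\Delta^i|^2+|\Delta^w|^2 .
\]

\begin{prop}\label{prop:critical}
For each $K$ there is $\kappa>0$ such that, for all large $n$, all tail events $A$ and all points $U,U'$,
\[
\PP_{n,U}(A\cap\G_n)\ge\tfrac9{10}\quad\text{and}\quad n^{2\theta}|U'-U|_n^2\le K\qquad\Longrightarrow\qquad\PP_{n,U'}(A)\ge\kappa .
\]
\end{prop}

\begin{proof}
Use the shifts \eqref{eq:control} with these $\Gamma_i$, and put $L_j=j^{2\theta}|\Delta_j|_n^2$. For every $i$ we have $2(\alpha_i+\Gamma_i-\theta)\ge\Gamma_i$, since $\alpha_i>0$ and $\theta<1/2$. So \eqref{eq:second} gives
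\begin{equation}\label{eq:L}
\EE[L_{j+1}|\F_j]\le(1+Cj^{-1-\delta}\log n)L_j-j^{2\theta-1}\Bigl(\sum_i\Gamma_i^2|\Delta_j^i|^2+|\Delta_j^w|^2\Bigr).
\end{equation}
The subtracted term is at least $c|v_j|^2$, and at least $L_j/(j\log n)$. The product over $j\ge n$ of the factors in front of $L_j$ tends to $1$.

Let $\tau$ be the first time at which $U_j\notin\U_j$ or $L_j+c\sum_{l<j}|v_l|^2>20K$, and put $v_j=0$ from then on. Before $\tau$ we have $|\Delta_j|^2\le20Kj^{-2\theta}\log n$, so \eqref{eq:second} is indeed valid, by \eqref{eq:eps}. Also $|v_j|^2\le C_K/j$ and $\sum_j|v_j|^2\le C_K$.

By \eqref{eq:L}, $\EE[L_m;\tau\ge m]\le2K(n/m)^{1/\log n}$. So we can choose $m>n$ with $\PP(\tau\ge m,\ |\Delta_m|>\ell_m)\le1/10$. There are three other unfavorable events.
\begin{enumerate}
\item The first run leaves the tubes. This has probability at most $1/10$.
\item The level $20K$ is exceeded at time $\tau$. By \eqref{eq:L} and the maximal inequality for supermartingales, this has probability at most $1/10$.
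\item $\PP_{m,U_m}(A\cap\G_m)<1/2$. By Markov's inequality, this has probability at most $2/10$.
\end{enumerate}
We have $\G_m\subset\B_m^{K_0}$ for a fixed $K_0\ge1$. So with probability at least $1/2$, Proposition \ref{prop:compare} applies at time $m$ and gives $u_m(U'_m)\ge\kappa_0$, for a fixed $\kappa_0>0$. Lemma \ref{lem:shift} and the Markov property finish the proof.
\end{proof}

\subsection{First integrals of the mean flow}

Put $\mu_i=\nu_i-\frac1{k-1}>2\epsilon$ and $\Lambda=\nu_{d_0}+\frac1{1-\gamma}$. We write $\eta=y/h(t)-z$. The following construction is that of the Poincar\'e--Dulac normal form.

\begin{lemma}\label{lem:psi}
If $J$ is large in terms of $H$ and $\gamma$, there are polynomials $p_i$ such that the functions $\psi_i(t,y)=t^{\mu_i}p_i(\log t,\eta,h(t))$, $1\le i\le d_0$, satisfy the following. For large $t$ and $y\in\U(t)$,
\[
p_i=\eta_i+O(t^{-3\epsilon/2}),\qquad \nabla_\eta p_i=\mathbf e_i+O(t^{-\epsilon/2}),\qquad |(\partial_t+G\cdot\nabla_y)\psi|\le t^{-\Lambda-1}.
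\]
\end{lemma}

\begin{proof}
In the time $s=\log t$, the equation $\dot y=G(y)$ becomes
\[
\eta'=\frac{z+\eta}{k-1}+h^{-k}G(h(z+\eta))=f(\eta,h)+O(h^{J-k}),\qquad h'=-\frac h{k-1},
\]
where $f$ is a polynomial. Give each $\eta_i$ weight $1$, give $h$ weight $2$, and give $s$ weight $0$. By \eqref{eq:G}, $f_i$ equals $-\mu_i\eta_i$ plus terms of weight at least $2$.

Let $\mathcal D_i=\partial_s+\mu_i+f\cdot\nabla_\eta-\frac h{k-1}\partial_h$. For a polynomial $P(s)$ and a multi-index $\mathbf b$,
\[
\mathcal D_i\bigl(P\,\eta^{\mathbf b}h^l\bigr)=\Bigl(P'+\bigl(\mu_i-\mathbf b\cdot\mu-\tfrac l{k-1}\bigr)P\Bigr)\eta^{\mathbf b}h^l+\text{terms of higher weight}.
\]
For every real $a$, the map $P\mapsto P'+aP$ is surjective on polynomials. Moreover $\mathcal D_i\eta_i$ has only terms of weight at least $2$. So for any $M$ we can add to $\eta_i$, successively, terms of weights $2,\dots,M$, and obtain $p_i$ such that $\mathcal D_ip_i$ has only terms of weight greater than $M$.

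By \eqref{eq:eps}, a term of weight $l$ is $O(t^{-l\epsilon}\log^Ct)$ on $\U(t)$. This gives the first two estimates. For the third, note that $(\partial_t+G\cdot\nabla_y)\psi_i=t^{\mu_i-1}(\mathcal D_ip_i+O(h^{J-k}))$, and take $M$ and $J$ large.
\end{proof}

In particular, for $y,y'\in\U(t)$,
\begin{equation}\label{eq:bilip}
t^{-\nu_i}\bigl(\psi_i(t,y')-\psi_i(t,y)\bigr)=y'_i-y_i+O(t^{-\epsilon/2}|y'-y|).
\end{equation}

\begin{lemma}\label{lem:orbit}
For each $\phi\in\R^{d_0}$ there is a unique solution $y^\phi$ of $\dot y=G(y)$ such that, for all large $t$, $y^\phi(t)\in\U(t)$ and $|\psi(t,y^\phi(t))-\phi|\le t^{-\Lambda}$.
\end{lemma}

\begin{proof}
Since $\mu_i>2\epsilon$, Lemma \ref{lem:psi} gives a time $T_0$ such that two facts hold for $t\ge T_0$. First, the map $\eta\mapsto\eta-p+(t^{-\mu_i}\phi_i)_i$ is a contraction of the ball $|\eta|\le t^{-\epsilon}$, so $\psi(t,y)=\phi$ has a solution in $\U(t)$. Second, every $y\in\U(t)$ with $|\psi(t,y)-\phi|\le1$ has $|\eta|\le t^{-\epsilon}/2$.

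Start from such a solution at a time $T>T_0$, and run the flow backwards. While the trajectory is in $\U(t)$, we have $|\psi-\phi|\le t^{-\Lambda}$. By the second fact it stays there down to time $T_0$. Letting $T\to\infty$ along a subsequence gives $y^\phi$.

Two such solutions differ by $O(t^{-\Lambda})$, by \eqref{eq:bilip}. But $|DG|\le(\nu_{d_0}+1)/t$ on $\U(t)$ for large $t$. So by Gronwall's inequality, distinct solutions differ by at least $ct^{-\nu_{d_0}-1}$. As $\Lambda>\nu_{d_0}+1$, uniqueness follows.
\end{proof}

Along the process, the first integrals are nearly martingales. Let $\sigma_i$ be the $i$-th row of $\tilde\sigma(0)$.

\begin{lemma}\label{lem:increment}
If $n$ is large and $U_n\in\U_n$, then
\[
\psi_i(t_{n+1},y_{n+1})-\psi_i(t_n,y_n)=a_nt_n^{\nu_i}\bigl(\langle\sigma_i+\varsigma_{i,n},\xi_{n+1}\rangle+\varrho_{i,n+1}\bigr),
\]
where $\varsigma_{i,n}$ is $\F_n$-measurable, $|\varsigma_{i,n}|\le Cn^{-\delta}$, and $|\varrho_{i,n+1}|\le Cn^{-1/2-\delta}(1+|\xi_{n+1}|)^C$.
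\end{lemma}

\begin{proof}
Apply Taylor's formula in $(t,y)$. We have $\nabla_y\psi_i=t_n^{\nu_i}(\mathbf e_i+O(n^{-\delta}))$ and $\tilde\sigma(U_n)=\tilde\sigma(0)+O(n^{-\delta})$, which gives the term linear in $\xi_{n+1}$. The other first order terms are $a_n(\partial_t+G\cdot\nabla_y)\psi_i=O(a_n/n)$ and a term $O(a_n^2t_n^{\nu_i}(1+|\xi_{n+1}|)^2)$ that comes from $R_n$.

The increment of $(t,y)$ is at most $Ca_n(1+|\xi_{n+1}|)^2$, and $a_n\le h_n$. As $p_i$ is a polynomial, the second order remainder is at most
\[
Ca_n^2\,t_n^{\nu_i}h_n^{-1}(\log n)^C(1+|\xi_{n+1}|)^C .
\]
Finally, $a_n/h_n\le Cn^{-1/2-\delta}$ by \eqref{eq:eps}.
\end{proof}

\subsection{The tail $\sigma$-field}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The assertions about the events $\C_z$ follow from Lemmas \ref{lem:direction} and \ref{lem:avoid}. For $i\le r$, define
\[
Z_i=\lim_n\psi_i(t_n,y_n)
\]
where the limit exists, and $Z_i=0$ elsewhere. This vector is $\mathcal T$-measurable, and its definition does not involve the initial law.

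Fix a large $m$. We define a process $\hat\psi(n)$, $n\ge m$, that equals $\psi(t_n,y_n)$ on $\G_m$. It starts from $\psi(t_m,y_m)1_{U_m\in\U_m}$. Its increment at step $n$ is that of Lemma \ref{lem:increment} if $U_j\in\U_j$ for all $m\le j\le n$. Otherwise it is given by the same formula with $\varsigma=\varrho=0$.

We have $a_nt_n^{\nu_i}\asymp n^{\alpha_i-\theta-1/2}$. So for $i\le r$, $\hat\psi_i(n)$ converges a.s.\ and in $L^2$ to a limit $\hat Z_i$, which equals $Z_i$ on $\G_m$. More precisely,
\begin{equation}\label{eq:Zdecomp}
\hat Z_i=\hat\psi_i(n)+n^{\alpha_i-\theta}(S_{n,i}+e_{n,i}),\qquad S_{n,i}=n^{\theta-\alpha_i}\sum_{j\ge n}a_jt_j^{\nu_i}\langle\sigma_i,\xi_{j+1}\rangle,
\end{equation}
where $\|S_n\|_{L^2}\le C$ and $\|e_n\|_{L^2}\le Cn^{-\delta}$. For $i>r$, summing the increments from $m$ to $n$ shows that $\|\hat\psi_i(n)\|_{L^2}$ is $O(n^{\alpha_i-\theta})$ if $\alpha_i>\theta$, and $O(\sqrt{\log n})$ if $\alpha_i=\theta$.

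\emph{Part 2.} The rows $\sigma_i$ are linearly independent. So a shift of $S_n$ by $v\in\R^r$ can be produced by deterministic shifts of $\xi_{n+1},\dots,\xi_{2n}$, each of size at most $C|v|/\sqrt n$. Each of them contributes at most $C|v|^2/n$ to the squared Hellinger distance, which is subadditive on products. Therefore $\|\law(S_n+v)-\law(S_n)\|\le C|v|$. As $S_n$ is independent of $\F_n$, Lemma \ref{lem:density} and \eqref{eq:Zdecomp} show that $\hat Z$ has a density. Since $m$ is arbitrary, part 2 follows.

\emph{Part 3.} For $\phi\in\R^r$, write $y^\phi$ for the solution in Lemma \ref{lem:orbit} with parameter $(\phi,0)$. Put $x^\phi=\Psi^{-1}(y^\phi,0)$. This is a gradient flow trajectory. The asymptotics of $|x^\phi-x^{\phi'}|$ follow from \eqref{eq:bilip}, since $\Lambda>\nu_{d_0}$ and $D\Psi(0)=I$.

We have $t_n^{-\Lambda}\le C/n$. So by the bounds above, on each $\G_m$ and hence on $\C_z$, the quantity $t_n^{-\nu_i}\bigl(\psi_i(t_n,y_n)-\psi_i(t_n,y^Z(t_n))\bigr)$ is $O_P(n^{-\theta})$ if $\alpha_i\ne\theta$, and $O_P(n^{-\theta}\sqrt{\log n})$ if $\alpha_i=\theta$. By \eqref{eq:bilip}, the same bounds hold for the coordinates of $y_n-y^Z(t_n)$. Since $|w_n|\le n^{-\omega}$ eventually, we conclude that
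\begin{equation}\label{eq:tight}
\bigl|U_n-(y^Z(t_n),0)\bigr|_n=O_P(n^{-\theta})\qquad\text{on }\C_z .
\end{equation}
This proves part 3.

\emph{Part 1.} We may assume $\PP(\C_z)>0$. Let $A\subset\C_z$ be a tail event. Construct two paths $X,X'$, each with law $\PP(\cdot\,|\,\C_z)$, that have the same value of $Z$ and are conditionally independent given that value. Let $g(Z)$ be the conditional probability of $A$ given $Z$ under this law. The event
\[
\mathcal E=\{X\in A,\ X'\notin A\}
\]
has probability $\EE[g(Z)(1-g(Z))]$. We must show that this is zero.

By L\'evy's zero-one law, applied to each path separately, a.s.\ on $\mathcal E$,
\[
\PP_{n,U_n}(A\cap\G_n)\to1,\qquad \PP_{n,U'_n}(A)\to0 .
\]
Both paths satisfy \eqref{eq:tight} with the same $Z$, so $n^{2\theta}|U'_n-U_n|_n^2$ is tight. Suppose that $\mathcal E$ has positive probability. Then for some $K$ and all large $n$, there are pairs of points that satisfy the hypotheses of Proposition \ref{prop:critical}, while $\PP_{n,U'}(A)\to0$. This is a contradiction. Hence $g(Z)\in\{0,1\}$ a.s., and $A=\C_z\cap\{g(Z)=1\}$ a.s.
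\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tv}]
By the Markov property, $\|\law(X_n)-\law(X'_n)\|$ is the distance between the two path laws on $\sigma(X_n,X_{n+1},\dots)$. By backward martingale convergence, it tends to their distance on $\mathcal T$. Apply Theorems \ref{thm:forget} and \ref{thm:main} at each possible limit, starting from the average of the two initial laws. We find that every tail event agrees with an event of $\sigma(\Theta)\subset\mathcal T$, up to a set that is null for both runs. This proves the formula.

Now suppose that the only limit is a generic local minimum. If $\gamma\le\tilde\gamma$, then $\Theta$ is constant. Let $\gamma>\tilde\gamma$. Here $H>0$ away from the origin, so $W$ is even and tends to infinity, and $0$ is not a minimizer of $W$. Hence there are at least two inlets, and $0<\PP(\C_z)<1$ for each of them. By L\'evy's zero-one law, $x\mapsto\PP_{m,x}(\C_z)$ is not constant for large $m$. So two suitable starting points at time $m$ give different laws of $\Theta$.
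\end{proof}

\begin{thebibliography}{QMMZ26}

\bibitem[AS88]{AS88} D. Adams and L. Simon. Rates of asymptotic convergence near isolated singularities of geometric extrema. \emph{Indiana Univ. Math. J.} 37, 1988.

\bibitem[AT22]{AT22} J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. \emph{NeurIPS}, 2022.

\bibitem[ATW06]{ATW06} M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.} 130, 2006.

\bibitem[BD96]{BD96} O. Brandi\`ere and M. Duflo. Les algorithmes stochastiques contournent-ils les pi\`eges? \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32, 1996.

\bibitem[BK64]{BK64} D. Blackwell and D. Kendall. The Martin boundary for P\'olya's urn scheme, and an application to stochastic population growth. \emph{J. Appl. Probab.} 1, 1964.

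\bibitem[DK21]{DK21} S. Dereich and S. Kassing. Convergence of stochastic gradient descent schemes for \L ojasiewicz-landscapes. arXiv:2102.09385, 2021.

\bibitem[DR14]{DR14} A. Debussche and M. Romito. Existence of densities for the 3D Navier--Stokes equations driven by Gaussian noise. \emph{Probab. Theory Related Fields} 158, 2014.

\bibitem[FMTT18]{FMTT18} V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. \emph{FOCS}, 2018.

\bibitem[FO78]{FO78} B. Fristedt and S. Orey. The tail $\sigma$-field of one-dimensional diffusions. In \emph{Stochastic Analysis}, Academic Press, 1978.

\bibitem[FP10]{FP10} N. Fournier and J. Printems. Absolute continuity for some one-dimensional processes. \emph{Bernoulli} 16, 2010.

\bibitem[Fre65]{Fre65} D. Freedman. Bernard Friedman's urn. \emph{Ann. Math. Statist.} 36, 1965.

\bibitem[Jan04]{Jan04} S. Janson. Functional limit theorems for multitype branching processes and generalized P\'olya urns. \emph{Stochastic Process. Appl.} 110, 2004.

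\bibitem[Kar18]{Kar18} K. Karatapanis. One-dimensional system arising in stochastic gradient descent. arXiv:1802.06760, 2018.

\bibitem[Pem90]{Pem90} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18, 1990.

\bibitem[Pem91]{Pem91} R. Pemantle. When are touchpoints limits for generalized P\'olya urns? \emph{Proc. Amer. Math. Soc.} 113, 1991.

\bibitem[QMMZ26]{QMMZ26} J. Qiu, B. Ma, A. Milzarek and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov--Perron framework. arXiv:2608.03001, 2026.

\bibitem[R\"os79]{Ros79} U. R\"osler. The tail $\sigma$-field of time-homogeneous one-dimensional diffusion processes. \emph{Ann. Probab.} 7, 1979.

\bibitem[SSTC98]{SSTC98} L. Shilnikov, A. Shilnikov, D. Turaev and L. Chua. \emph{Methods of Qualitative Theory in Nonlinear Dynamics, Part I}. World Scientific, 1998.

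\bibitem[Tad09]{Tad09} V. Tadi\'c. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. arXiv:0907.1020, 2009.

\bibitem[vdV98]{vdV98} A. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}
\end{document}
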